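# Undecidability of Stable Density Inequalities at the Random Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Flag-algebra certificates are a standard way to prove that a construction minimizes a combination of subgraph densities. In polynomial optimization, the analogous certificates exist whenever the minimizers are nondegenerate. We show that this principle fails at the random graph $G(n,p)$, for every rational $0<p<1$, and that no sound, recursively enumerable proof system restores it. Call an inequality *stable* if it is tight at the random graph and its slack dominates a standard measure of non-quasirandomness. No algorithm distinguishes stable inequalities from those for which the random graph is not even a local minimizer. This holds already for averages of a one-variable polynomial in the centered codegree.

Consequently, there is an open ball of stable codegree inequalities none of which has a certificate of any size. Also, linear inequalities among densities of subgraphs of the graphs $K_{2,j}$ are undecidable. The proof encodes the nonlocal games of Bowen, Chapman, and Vidick in exceptional pairs of vertices.

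In the other direction, a stable inequality has a certificate if its expansion about the random graph uses only triangle-free graphs other than $K_{r,s}$ with $r\ge2$ and $s\ge3$.

## 1 Introduction

A recurring question in extremal graph theory is whether the random graph $G(n,p)$ asymptotically minimizes a given linear combination of subgraph densities. The classical instance is Goodman's theorem [9]: triangles and independent triples make up at least a $1/4-o(1)$ fraction of all triples, and $G(n,1/2)$ attains this bound. Thomason [28] showed that the corresponding statement for $K_4$ is false.

A counterexample to such a statement can be found by a finite search, whereas a proof must cover all graphs. Razborov's flag algebras [25] supply finite proofs, called *certificates*, in the form of sums of squares. Jeong, Park, Hyun, Oum, and Yang [11] formalized the method in Lean, so that certificates for Turán-type bounds become machine-checked theorems, and asked how far this verification scales. Behind their question lies a mathematical one: which sharp bounds have a certificate of some size?

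Not all of them do, by the undecidability theorem of Hatami and Norin [10]. The inequalities met in practice, however, are often stable: the optimum is unique, and moving away from it has a definite cost. In polynomial optimization, nondegeneracy of this kind guarantees an exact certificate, and it holds generically [20]. One might hope that flag algebras likewise prove every stable inequality. We show that no proof system does, even when the optimum is the random graph.

**Stable inequalities.** For a graphon $W$, put $U=W-p$ and define the *centered codegree*

$$\rho(x,x')=\int U(x,y)\,U(x',y)\,dy .$$

For a graph on $n$ vertices and $p=1/2$, this is $\frac14-\frac1{2n}|N(x)\triangle N(x')|$. The quantity $u=\iint(\rho+\rho^2)$ is non-negative and vanishes only at $W=p$. An inequality $f\ge0$ that is tight at $p$ is *stable* if $f\ge cu$ for some $c>0$. This is the natural notion of nondegeneracy, because every $f$ that is tight at $p$ and has a certificate satisfies $f\le Cu$.

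Our negative result needs only the expressions

$$f_\varphi=\iint\varphi(\rho(x,x'))\,dx\,dx',$$

where $\varphi$ is a polynomial in one variable with $\varphi(0)=0$. Goodman's theorem is the case $p=1/2$, $\varphi(t)=3t$.

**Exceptional roots.** The authors of [11] distinguish labels placed at random from labels placed on exceptional vertices. They ask when an exceptional configuration can be *planted* with positive frequency. Near the random graph, a random pair of roots has $\rho\approx0$, but rare pairs with large $|\rho|$ can contribute to $f_\varphi$ on the same scale as $u$. Stability therefore depends on the proportions in which different exceptional pairs can be planted together. We show that these proportions can encode the halting problem. Single exceptional roots can be planted in any proportions, and this leads to our positive result.

**Contributions.** For every rational $0<p<1$, we prove the following.

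- No algorithm distinguishes the rational $\varphi$ with $f_\varphi\ge u$ from those for which $p$ is not a local minimizer of $f_\varphi$. Every sound, recursively enumerable proof system misses a whole ball of stable inequalities (Theorem 3.3 and Corollary 3.4).
- Linear density inequalities are undecidable already for bipartite graphs with two vertices on one side. It is also undecidable whether a polynomial pair potential has non-negative energy on all finite families of unit vectors (Corollary 3.4).
- A stable inequality has a certificate if its expansion in $U$ uses only triangle-free graphs other than $K_{r,s}$ with $r\ge2$, $s\ge3$ (Theorem 6.3). The same method certifies commonness for every triangle-free graph that contains a four-cycle and has the random coloring as its only optimum (Corollary 6.4).

The undecidability results use the main theorem of Bowen, Chapman, and Vidick [5], stated in Section 4. They concern general linear inequalities, not only the single-target bounds verified in [11].

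**Organization.** Section 2 recalls certificates. Section 3 states the main theorem and derives it from a reduction, which Sections 4 and 5 construct. Section 6 proves the positive results. Section 7 lists open questions, Section 8 discusses related work, and Section 9 concludes.

## 2 Background: Flag Algebras

We describe flag algebras through their values on graphons; see [18, 25]. No graph is forbidden.

**Notation.** A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. For a graph $F$ and a bounded symmetric kernel $U$, put $t(F,U)=\int\prod_{ij\in E(F)}U(x_i,x_j)\,dx$. We fix a rational $p\in(0,1)$, write $p$ also for the constant graphon, and always set $U=W-p$.

### 2.1 Density Expressions

A *density expression* is a real linear combination of the functions $W\mapsto t(F,W)$. These form the flag algebra $\mathcal A^\emptyset$. After identifying graphons with the same densities, we obtain a compact space $\mathcal X$, and $\mathcal A^\emptyset$ is dense in $C(\mathcal X)$. Convergence and local minimality refer to this space. Substituting $W=p+U$ gives the *centered expansion*

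$$f=f(p)+\sum_F a_F\,t(F,U),$$

where $F$ ranges over finitely many nonempty graphs without isolated vertices.

A *rooted density* $g(x_1,\dots,x_k)$ is a linear combination of integrals of the form $t(F,U)$ in which the roots $x_1,\dots,x_k$ are not integrated and no edge joins two roots. For a flag type $\sigma$, that is, a graph on $[k]$, put

$$W_\sigma(x)=\prod_{ij\in E(\sigma)}W(x_i,x_j)\prod_{ij\notin E(\sigma)}(1-W(x_i,x_j)).$$

The elements of $\mathcal A^\sigma$ evaluate to exactly the rooted densities, and the downward image $[\![g]\!]_\sigma$ evaluates to $\int W_\sigma g$.

### 2.2 Certificates

A *certificate* for $f\ge0$ is a finite identity $f=\sum_i\int W_{\sigma_i}g_i^2$. We place no bound on the sizes of the types or flags. The choice $g_i=1$ gives induced densities, so non-negative remainder terms are included. Let $\mathcal S$ be the cone of expressions that have a certificate, and write $f\preceq f'$ when $f'-f\in\mathcal S$. The following facts are standard.

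**Lemma 2.1.**

(a) *The cone $\mathcal S$ is closed under products.*

(b) *If $f>0$ on $\mathcal X$, then $f\in\mathcal S$.*

(c) *Let $g,h$ be rooted densities, and let $w$ be a possibly empty product of factors $U(x_i,x_j)$ over distinct pairs of roots. Then $\pm2\int wgh\preceq\lambda\int g^2+\lambda^{-1}\int h^2$ for every $\lambda>0$.*

(d) *The rational members of $\mathcal S$ form a recursively enumerable set.*

*Proof.* For (a), note that $W_\sigma(x)W_\tau(y)$ is a sum of terms $W_\upsilon(x,y)$.

For (b), expand $f$ in the induced densities of $N$-vertex graphs. Every coefficient is within $O(1/N)$ of a value of $f$ on $\mathcal X$, so all are positive for large $N$.

For (c), rescale so that $\lambda=1$. Both $1+w$ and $1-w$ are non-negative combinations of the $W_\sigma$, and

$$(1+w)(g\mp h)^2+(1-w)(g\pm h)^2=2g^2+2h^2\mp4wgh .$$

For (d), the existence of a certificate of a given size is a first-order statement about real numbers, and hence is decidable. ∎

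## 3 Stable Inequalities and the Main Theorem

Put $d(x)=\int U(x,y)\,dy$ and $m_j=\iint\rho^j=t(K_{2,j},U)$. Then $u=m_1+m_2$, where $m_1=\int d^2$ and $m_2=t(C_4,U)$. A sequence of graphons converges to $p$ exactly when $u\to0$ [6, 18].

**Lemma 3.1.**

(a) *We have $0\preceq m_j\preceq u$ for all $j\ge1$.*

(b) *If $F$ is not complete and has no isolated vertices, then $\pm t(F,U)\preceq u$.*

(c) *If $f\in\mathcal S$ and $f(p)=0$, then $f\preceq Cu$ for some $C$.*

*Proof.* The expression $m_j$ is the integral of the square of $\int\prod_{i\le j}U(x,y_i)\,dx$, so it lies in $\mathcal S$. For $j\ge2$, apply Lemma 2.1(c) with $g=h=\rho(x,x')$ and $w=\prod_{i\le j-2}U(x,y_i)U(x',y_i)$. This gives $m_j\preceq m_2$ and proves (a).

For (b), choose two non-adjacent vertices, of degrees $i$ and $j$, and root all the others. Lemma 2.1(c) gives $\pm2t(F,U)\preceq m_i+m_j$.

For (c), consider a term $\int W_\sigma g^2$ of a certificate. Since $W_\sigma>0$ at $W=p$, the constant term of $g$ is zero. Every graph in the centered expansion of this term therefore has two non-adjacent, non-isolated vertices, one from each factor $g$. Now apply (b). ∎

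**Definition 3.2 (Stability).** A density expression $f$ is *stable* if $f(p)=0$ and $f\ge cu$ on $\mathcal X$ for some $c>0$.

For a polynomial $\varphi=\sum_{j\ge1}a_jt^j$, we have $f_\varphi=\sum_ja_jm_j$. Put $\|\varphi\|=\sum_j|a_j|$, so that $|f_\varphi|\le\|\varphi\|\,u$. Thus, if $f_{\varphi_0}\ge u$, then $f_\varphi$ is stable whenever $\|\varphi-\varphi_0\|<1$. Polynomials denoted by $\varphi$ never have a constant term.

**Theorem 3.3 (Main theorem).** *Let $\mathcal R$ be a recursively enumerable set of rational polynomials such that $p$ is a local minimizer of $f_\varphi$ for every $\varphi\in\mathcal R$. Then there is a rational polynomial $\varphi_0$ with $f_{\varphi_0}\ge u$ on $\mathcal X$ such that $\mathcal R$ contains no $\varphi$ with $\|\varphi-\varphi_0\|<1$.*

**Corollary 3.4.**

(a) *No algorithm accepts every rational $\varphi$ with $f_\varphi\ge u$ and rejects every rational $\varphi$ for which $p$ is not a local minimizer of $f_\varphi$.*

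(b) *There is an open ball of radius one of real polynomials $\varphi$ for which $f_\varphi$ is stable and has no certificate.*

(c) *Suppose that a formal system has recursively enumerable theorems and proves no false inequality $f_\varphi\ge0$. Then it fails to prove some stable one.*

(d) *It is undecidable whether a rational combination $\sum_Fc_F\,t(F,W)$ is non-negative on $\mathcal X$, even if every $F$ is a subgraph of some $K_{2,j}$.*

(e) *It is undecidable whether a rational $\varphi$ satisfies $\sum_{i,j}\varphi(\langle v_i,v_j\rangle)\ge0$ for all finite families of unit vectors in all dimensions.*

Part (c) applies to the logic of Lean, provided that it is sound for these statements. In part (d), two vertices cannot be replaced by one. A combination of star densities is the average of a polynomial in the degree, so it is non-negative exactly when that polynomial is non-negative on $[0,1]$.

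These statements follow from one reduction. A *Gram kernel* is a function $\rho(x,x')=\langle v_x,v_{x'}\rangle$, where $x\mapsto v_x$ is a measurable map from $[0,1]$ to the unit ball of a separable real Hilbert space. Centered codegrees are Gram kernels. The definitions of $m_j$, $u$, and $f_\varphi$ make sense for every Gram kernel, and $0\le m_j\le u$ still holds.

**Proposition 3.5 (The reduction).** *From a Turing machine and positive integers $N,N'$, one can compute a rational polynomial $\varphi_{N,N'}$ with the following properties.*

(a) *If the machine halts, there is a sequence of graphons converging to $p$ on which $f_{\varphi_{N,N'}}=-u<0$ for all $N,N'$.*

(b) *If the machine does not halt, there are $N,N'$ such that $f_{\varphi_{N,N'}}\ge u$ for every Gram kernel.*

*Proof of Theorem 3.3.* Suppose that no such $\varphi_0$ exists. Given a machine, search for $N,N'$ and $\varphi\in\mathcal R$ with $\|\varphi-\varphi_{N,N'}\|<1$. If the machine does not halt, the search succeeds by Proposition 3.5(b). If it halts, then any $\varphi$ this close to some $\varphi_{N,N'}$ has $f_\varphi<0$ on a sequence converging to $p$, so the search fails. Hence the non-halting machines are recursively enumerable, a contradiction. ∎

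*Proof of Corollary 3.4.* For (a) and (c), let $\mathcal R$ consist of the accepted, respectively provable, instances. Part (d) follows from (a), because $t(K_{2,j},W-p)$ is a rational combination of densities of subgraphs of $K_{2,j}$.

For (b), let $\mathcal R$ be the set of rational $\varphi$ with $f_\varphi\in\mathcal S$, and take $\varphi_0$ from the theorem. Suppose that a real $\varphi$ with $\|\varphi-\varphi_0\|<1-3\varepsilon$ has $f_\varphi\in\mathcal S$, where $\varepsilon>0$. Choose a rational $\varphi'$ within distance $\varepsilon$ of $\varphi+\varepsilon(t+t^2)$. Lemma 3.1(a) gives $f_{\varphi'}\succeq f_\varphi$. Thus $\varphi'\in\mathcal R$, although $\|\varphi'-\varphi_0\|<1$.

For (e), a non-halting machine gives some $\varphi_{N,N'}$ with the stated property, by Proposition 3.5(b). On the other hand, the property fails whenever $f_\varphi(W)<0$ for some graphon $W$. Indeed, sample $x_1,\dots,x_n$ and extend the vectors $U(x_i,\cdot)$ to unit vectors in mutually orthogonal new directions. The expected sum is $n(n-1)f_\varphi(W)+n\varphi(1)$, which is negative for large $n$. A decision procedure would therefore enumerate the non-halting machines. ∎

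## 4 From Turing Machines to Matrices

This section extracts a statement about positive semidefinite (PSD) matrices from the theory of nonlocal games. Traces are unnormalized, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

A *game* has a finite question set $\mathcal Q$, a distribution on $\mathcal Q^2$, answer sets $\{0,1\}^{\ell_x}$ for $x\in\mathcal Q$, and a rule specifying the winning answers to each pair of questions. A *strategy* assigns to each $x$ orthogonal projections $P_{x,a}$ on $\mathbb C^n$ with $\sum_aP_{x,a}=\mathrm{Id}$. It answers $(a,b)$ to $(x,y)$ with probability $\operatorname{tr}(P_{x,a}P_{y,b})/n$.

We use the following part of the main theorem of [5], which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [12].

**Theorem 4.1 (Bowen–Chapman–Vidick [5]).** *From a Turing machine one can compute a game with the following properties. If the machine halts, the game is won with probability one by a strategy of the form*

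$$P_{x,a}=\prod_{j\le\ell_x}\tfrac12\bigl(\mathrm{Id}+(-1)^{a_j}O_{x,j}\bigr),$$

*where, for each $x$, the $O_{x,j}$ are commuting signed permutation matrices with square $\mathrm{Id}$. If the machine does not halt, every strategy wins with probability at most $1/2$.*

A *quantum correlation* is an array $\langle\xi,(A_{x,a}\otimes B_{y,b})\xi\rangle$, where $\xi$ is a unit vector and the $A_{x,a},B_{y,b}$ are PSD matrices with $\sum_aA_{x,a}=\sum_bB_{y,b}=\mathrm{Id}$.

**Theorem 4.2 (Kim–Paulsen–Schafhauser [13], with [21]).** *Suppose that a limit of quantum correlations vanishes whenever $x=y$ and $a\ne b$. Then it is a limit of convex combinations of the answer distributions of strategies.*

**Lemma 4.3.** *From a Turing machine one can compute a finite set $I$, a symmetric integer matrix $(C_{ij})_{i,j\in I}$, and positive integers $q,L$ with the following properties.*

(a) *If the machine halts, then for arbitrarily large $n$ there are real $n\times n$ orthogonal projections $P_i$ with*

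$$\sum_iP_i=q\,\mathrm{Id},\qquad\sum_{i,j}C_{ij}\operatorname{tr}(P_iP_j)=0,$$

*such that every column of $LP_i$ is an integer vector of $\ell_1$-norm at most $L$.*

(b) *If the machine does not halt, there is $\gamma>0$ such that all complex PSD matrices $P_i$, of any common size, satisfy*

$$\sum_{i,j}C_{ij}\operatorname{tr}(P_iP_j)\ge\gamma\Bigl\|\sum_iP_i\Bigr\|_2^2. \tag{1}$$

*Proof.* Take the game of Theorem 4.1. Let $I$ be the set of question–answer pairs, $q=|\mathcal Q|$, and $L=2^{\max\ell_x}$. Call the pair $(x,a),(y,b)$ *bad* if $x=y$ and $a\neq b$. Call it bad also if, in either order, the questions have positive probability and the answers lose. Put $\Lambda_x=\sum_aP_{x,a}$, and define $C$ by

$$\sum_{i,j}C_{ij}\operatorname{tr}(P_iP_j)=\sum_{(i,j)\text{ bad}}\operatorname{tr}(P_iP_j)+\sum_{x,y}\|\Lambda_x-\Lambda_y\|_2^2 .$$

For (a), take direct sums of copies of the winning strategy. Each $P_{x,a}$ is an average of $2^{\ell_x}$ signed permutation matrices, which gives the condition on columns.

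Suppose that (b) fails. Then there is a sequence of PSD tuples along which $\Lambda=q^{-1}\sum_x\Lambda_x$ has norm one and the displayed sum tends to zero. All its terms are non-negative, so $\|\Lambda_x-\Lambda\|_2\to0$. Put

$$\Lambda'=\Lambda+\sum_x|\Lambda_x-\Lambda|+\varepsilon\,\mathrm{Id},$$

with $\varepsilon>0$ so small that $\|\Lambda'-\Lambda\|_2\to0$. For each $x$, add the PSD matrix $\Lambda'-\Lambda_x$ to one of the $P_{x,a}$. This changes every $\operatorname{tr}(P_iP_j)$ by $o(1)$.

The matrices $A_i=\Lambda'^{-1/2}P_i\Lambda'^{-1/2}$ now sum to $\mathrm{Id}$ for each question. If $\xi$ is the vector of entries of $\Lambda'$, then $\|\xi\|\to1$ and

$$\operatorname{tr}(P_iP_j)=\langle\xi,(A_i\otimes A_j^{\mathsf T})\xi\rangle .$$

A subsequence therefore converges to a limit of quantum correlations that vanishes on all bad pairs. By Theorem 4.2, there are strategies winning with probability arbitrarily close to one. This contradicts Theorem 4.1. ∎

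## 5 Encoding Matrices in Codegrees

This section proves Proposition 3.5. Suppose that the points of a Gram kernel were partitioned into parts $V_i$. The matrices $P_i=\int_{V_i}v_xv_x^{\mathsf T}\,dx$ would be PSD, and $\operatorname{tr}(P_iP_j)$ would be the integral of $\rho^2$ over $V_i\times V_j$. The random graph has no parts, and $f_\varphi$ sees only the values of $\rho$. We therefore let each nonzero value name a pair of parts. The main step shows that two moment conditions force these names to be consistent.

### 5.1 The Polynomials

Take $I,C,q,L$ from Lemma 4.3, and put $D=|I|L^2$.

**Classes.** A *class* is a triple $\alpha=(i,\kappa,R)$, where $i\in I$, $\kappa\in[D^2]$ is a color, and $R$ maps $[D^2]$ to the integers in $[-L^2,L^2]$. For classes $\alpha=(i,\kappa,R)$ and $\beta=(j,\kappa',R')$, put $c_{\alpha\beta}=R(\kappa')$ if $R(\kappa')=R'(\kappa)\ne0$, and $c_{\alpha\beta}=1$ otherwise. These numbers are symmetric in $\alpha,\beta$, and they are nonzero integers of absolute value at most $L^2$.

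**Sorts.** A *sort* is a pair $a=(\alpha,r)$ with $\alpha$ a class and $r\in[4]$. Write $i(a)$ for the first entry of $\alpha$. Assign to the sorts distinct primes $\pi_a>L^2$, increasing in $r$ within each class, and put $s_a=(-1)^r\pi_a$. Let $\mathcal E$ be the set of unordered pairs $ab$ of sorts, with $a=b$ allowed. Fix an odd integer $k>|\mathcal E|^2$.

**Weights.** There are positive rationals $w_a$ such that, summing over the four sorts of any class,

$$\sum w_as_a^2=1,\qquad\sum w_as_a^j=0\quad\text{for }j\in\{1,k,k+2\}. \tag{2}$$

Indeed, the $3\times4$ generalized Vandermonde matrix $(\pi_a^j)$ has positive maximal minors. By Cramer's rule, its kernel contains a rational vector with strictly alternating signs. Take absolute values and rescale.

**Values.** Put

$$Z=|I|\max_\alpha\sum_rw_{(\alpha,r)},\qquad\eta=\frac{\min(p,1-p)}{2L^2\max_a\pi_a^2},\qquad\theta=\frac{\eta^2L^2q}{Z}.$$

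For sorts $a,b$ of classes $\alpha,\beta$, let $t_{ab}=\theta\,c_{\alpha\beta}\,s_as_b$. By unique factorization, the numbers $|t_e|$ for $e\in\mathcal E$ are distinct and nonzero.

Choose a rational polynomial $\psi$ with $\psi(t_{ab})=C_{i(a)i(b)}$ for all $ab\in\mathcal E$, and define

$$\chi(t)=t\prod_{e\in\mathcal E}(t-t_e),\qquad\omega(t)=t+t^k+t^{k+2}+\chi(t)^2,$$

$$\varphi_{N,N'}(t)=N\,t^2\psi(t)+N'\,\omega(t)-(t+t^2).$$

All these data are computable from the machine. Each of the four summands of $\omega$ has a non-negative integral on every Gram kernel.

### 5.2 The Halting Case

*Proof of Proposition 3.5(a).* Take $n\times n$ projections from Lemma 4.3(a). Consider the $|I|n$ columns $z$ of the matrices $LP_i$, counted with multiplicity. Each has at most $L$ nonzero coordinates. Since the $P_i$ are symmetric, each coordinate is nonzero in at most $|I|L$ columns. Hence each column is non-orthogonal to at most $D$ columns.

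Color the columns greedily with $D^2$ colors so that the columns non-orthogonal to any given column have distinct colors. A column $z$ of $LP_i$ with color $\kappa$ receives the class $(i,\kappa,R)$, defined as follows. If a column $z'$ of color $\kappa'$ is non-orthogonal to $z$, then $R(\kappa')=\langle z,z'\rangle$; otherwise $R(\kappa')=0$. Columns of classes $\alpha,\beta$ then have inner product $0$ or $c_{\alpha\beta}$.

For each column $z$ and each of the four sorts $a$ of its class, take an interval of length $w_a/(Zn)$ and put $v_x=s_az$ on it. These intervals fit disjointly into $[0,1]$. Put $v_x=0$ elsewhere. By (2),

$$\int v_xv_x^{\mathsf T}\,dx=\frac1{Zn}\sum_zzz^{\mathsf T}=\frac{L^2q}{Zn}\,\mathrm{Id}.$$

Let $H$ be the Hartley matrix, with entries $H_{rs}=\cos(2\pi rs/n)+\sin(2\pi rs/n)$. It is symmetric, its entries have absolute value less than $2$, and $H^2=n\,\mathrm{Id}$. Define

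$$U(x,y)=\eta\,v_x^{\mathsf T}Hv_y .$$

The bound on $\ell_1$-norms gives $|U|\le\min(p,1-p)$, so $W=p+U$ is a graphon. Its centered codegree is

$$\rho(x,x')=\eta^2\,\frac{L^2q}{Zn}\,v_x^{\mathsf T}H^2v_{x'}=\theta\,\langle v_x,v_{x'}\rangle .$$

Between intervals of sorts $a$ and $b$, this equals $0$ or $t_{ab}$. Hence $\chi(\rho)=0$. By (2) we also have $m_1=m_k=m_{k+2}=0$, and so $f_\omega=0$. Using (2) once more,

$$\iint\rho^2\psi(\rho)=\frac{\theta^2L^4}{Z^2n^2}\sum_{i,j}C_{ij}\operatorname{tr}(P_iP_j)=0,\qquad u=m_2=\frac{\theta^2L^4q^2}{Z^2n}.$$

Thus $f_{\varphi_{N,N'}}=-u<0$, and these graphons converge to $p$ as $n\to\infty$. ∎

### 5.3 Recovering the Sorts

For an arbitrary Gram kernel, we recover the sorts as orthogonal subspaces instead of sets of points. An ultrapower lets us work with exact identities.

Let $S_r$ be the Schatten $r$-class of operators on complex $L^2[0,1]$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The *ultrapower* of $S_r$ consists of the bounded sequences in $S_r$, modulo those whose norms tend to zero along $\mathcal U$.

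**Theorem 5.1 (Raynaud [24]).** *There is a von Neumann algebra $\mathcal M$ such that, for every $1\le r<\infty$, the ultrapower of $S_r$ is isometrically isomorphic to the Haagerup space $L^r(\mathcal M)$. These identifications respect adjoints, positivity, products, and the trace.*

We need only standard properties that these spaces share with matrices [23].

- They are $\mathcal M$-bimodules inside one $*$-algebra of operators.
- Each element $Y$ has a range projection $\mathsf r(Y)\in\mathcal M$, and $Y'Y=0$ if and only if $Y'\mathsf r(Y)=0$. If $Y$ is self-adjoint, then $\mathsf r(Y^j)=\mathsf r(Y)$ for $j\ge1$.
- Positive elements of $L^2$ have positive square roots in $L^4$.
- The trace is cyclic, and $\operatorname{tr}(Y^*Y)=\|Y\|_2^2$.

The next lemma is the algebraic core of the proof.

**Lemma 5.2 (Sort decomposition).** *Let $X_e$, for $e\in\mathcal E$, be self-adjoint elements of $L^2(\mathcal M)$. Suppose that, for both $k'=k$ and $k'=k+2$,*

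$$X_eX_{e'}=0\quad\text{if $e$ and $e'$ share no sort}, \tag{3}$$

$$\sum_bt_{bc}^{k'}X_{ab}X_{bc}=0\quad\text{if }a\ne c, \tag{4}$$

$$\sum_et_e^{k'}X_e^2=0. \tag{5}$$

*Then there are pairwise orthogonal projections $Q_a\in\mathcal M$ such that $X_{aa}=Q_aX_{aa}Q_a$ and, for $a\ne b$,*

$$X_{ab}=Q_aX_{ab}Q_b+Q_bX_{ab}Q_a .$$

*Proof.* Let $Q_a$ be the join of the range projections of the products $X_{ab}X_{bc}$, over all $b$ and all $c\ne a$. By (4), each such product is a linear combination of those with a different middle index. Hence:

($*$) *Any one value of the middle index may be omitted in the definition of $Q_a$.*

*Step 1: $X_eQ_a=0$ if $a\notin e$.* Multiply (4) on the left by $X_e$. By (3), the terms with $b\notin e$ vanish, so at most two terms remain. If only one remains, it is zero. If $e=bb'$ with $b\ne b'$, we get

$$t_{bc}^{k'}\,X_eX_{ab}X_{bc}+t_{b'c}^{k'}\,X_eX_{ab'}X_{b'c}=0\qquad(k'=k,\ k+2).$$

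This system is nonsingular because $t_{bc}^2\ne t_{b'c}^2$. Thus $X_e$ annihilates every product that defines $Q_a$.

*Step 2: $Q_aQ_{a'}=0$ if $a\ne a'$.* By ($*$), the projection $Q_{a'}$ is generated by products $X_{a'b}X_{bc}$ with $b\ne a$. The adjoint of Step 1 gives $Q_aX_{a'b}=0$ for each such $b$.

*Step 3: $\mathsf r(X_e)\le\sum_{a\in e}Q_a$,* where a repeated sort is counted once. Multiplying (5) on the left by $X_e$ expresses $X_e^3$ as a combination of the elements $X_eX_{e'}^2$ with $e'\ne e$. Either $X_eX_{e'}=0$ by (3), or $e=ab$ and $e'=bc$ with $c\ne a$. In the second case the range projection lies under $Q_a$. The claim follows because $\mathsf r(X_e^3)=\mathsf r(X_e)$.

*Step 4: $(1-Q_a)X_{ab}Q_b=0$ if $a\ne b$.* By ($*$), the projection $Q_b$ is generated by products $X_{bc}X_{cc'}$ with $c\ne a$. For each such $c$, the definition of $Q_a$ gives $(1-Q_a)X_{ab}X_{bc}=0$.

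Step 3 and self-adjointness give the formula for $X_{aa}$. They also give $X_{ab}=X_{ab}Q_b+X_{ab}Q_a$ for $a\ne b$, and Step 4 finishes the proof. ∎

**Lemma 5.3.** *Assume (1). Let $\rho_n$ be Gram kernels with $m_2>0$ and $f_\omega/m_2\to0$. Then*

$$\lim_{\mathcal U}\frac1{m_2}\iint\rho_n^2\,\psi(\rho_n)\ge\gamma .$$

*Proof.* For a real polynomial $g$ with $g(0)=0$, let $[g]\in L^2(\mathcal M)$ be represented by the integral operators with kernels $g(\rho_n(x,x'))/\sqrt{m_2}$. This sequence is bounded in $S_2$ because $|g(t)|=O(|t|)$ on $[-1,1]$. The element $[g]$ is self-adjoint and linear in $g$, and

$$\operatorname{tr}([g][h])=\lim_{\mathcal U}\frac1{m_2}\i\!\!\!\iint g(\rho_n)h(\rho_n).$$

Put $K_j=[t^j]$. It is positive, since $\rho_n^j$ is the Gram kernel of the vectors $v_x^{\otimes j}$. Also $\|K_1\|_2=1$.

*The linear relations.* Since $\iint\chi(\rho_n)^2/m_2\to0$, we have $[g]=0$ whenever $\chi$ divides $g$. Choose polynomials $g_e$ that equal $1$ at $t_e$ and vanish at the other roots of $\chi$, and put $X_e=[g_e]$. Then

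$$[g]=\sum_eg(t_e)X_e\qquad\text{whenever }g(0)=0 .$$

For $e\ne e'$, the polynomial $g_eg_{e'}/t$ is divisible by $\chi$. Therefore $\operatorname{tr}(X_eX_{e'})=\operatorname{tr}(K_1[g_eg_{e'}/t])=0$. The limit in the lemma consequently equals

$$\operatorname{tr}([t][t\psi])=\sum_et_e^2\,\psi(t_e)\,\|X_e\|_2^2. \tag{6}$$

*The quadratic relations.* Let $k'\in\{k,k+2\}$ and $1\le j<k'$. Then

$$\|K_j^{1/2}K_{k'-j}^{1/2}\|_2^2=\operatorname{tr}(K_jK_{k'-j})=\lim_{\mathcal U}m_{k'}/m_2=0 .$$

Hence $K_jK_{k'-j}=0$, which says that

$$\sum_{e,e'}(t_e/t_{e'})^j\,t_{e'}^{k'}X_eX_{e'}=0\qquad(1\le j<k').$$

At most $|\mathcal E|^2<k'$ distinct ratios occur. By Vandermonde's determinant, the sum of $t_{e'}^{k'}X_eX_{e'}$ over the pairs with any fixed ratio is zero.

Now group the ratios according to the exponents with which the primes $\pi_a$ occur in them. The integers $c_{\alpha\beta}$ contain none of these primes, so there are three kinds of groups.

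- If $e$ and $e'$ share no sort, the exponents determine $(e,e')$. This gives (3).
- For $a\ne c$, the exponents of $\pi_a/\pi_c$ arise exactly from the pairs $(ab,bc)$. This gives (4).
- All exponents vanish exactly when $e=e'$. This gives (5).

*The matrices.* Take the projections $Q_a$ of Lemma 5.2, and define positive elements of $L^2(\mathcal M)$ by

$$P_i=K_1^{1/2}\Bigl(\sum_{i(a)=i}Q_a\Bigr)K_1^{1/2}.$$

Since $K_1=\sum_et_eX_e$, we have $\sum_aQ_a\ge\mathsf r(K_1)$, and hence $\sum_iP_i=K_1$. Moreover, $Q_aK_1Q_b=t_{ab}Q_aX_{ab}Q_b$. Summing over ordered pairs of sorts, we obtain

$$\sum_{i,j}C_{ij}\operatorname{tr}(P_iP_j)=\sum_{a,b}\psi(t_{ab})\,\|Q_aK_1Q_b\|_2^2=\sum_et_e^2\,\psi(t_e)\,\|X_e\|_2^2 .$$

Finally, represent each $P_i^{1/2}\in L^4(\mathcal M)$ by finite-rank operators $Y_{i,n}$. Then $P_i$ is represented by the PSD operators $Y_{i,n}^*Y_{i,n}$. Apply (1) to these and pass to the limit. The right side of (6) is then at least $\gamma\|K_1\|_2^2=\gamma$. ∎

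### 5.4 The Non-Halting Case

*Proof of Proposition 3.5(b).* Take $\gamma$ from Lemma 4.3(b), and fix $N$ with $N\gamma\ge3$. Suppose that for every $N'$ some Gram kernel has $f_{\varphi_{N,N'}}<u$, that is,

$$N\iint\rho^2\psi(\rho)+N'f_\omega<2u .$$

The integral on the left is $O(m_2)$ in absolute value. Hence these kernels have $u>0$ and $f_\omega/u\to0$ as $N'\to\infty$. Since $m_1\le f_\omega$, it follows that $m_2/u\to1$. Divide the display by $m_2$ and apply Lemma 5.3. We get $N\gamma\le2$, a contradiction. ∎

This completes the proofs of Theorem 3.3 and Corollary 3.4.

## 6 When Certificates Exist

The undecidable inequalities above use only the graphs $K_{2,j}$. We now show that, among triangle-free graphs, the complete bipartite graphs containing $K_{2,3}$ are the only source of difficulty. This section does not use Sections 4 and 5.

The first lemma combines a certificate near $p$ with strict positivity elsewhere.

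**Lemma 6.1.** *Suppose that $f>0$ on $\mathcal X\setminus\{p\}$ and that $f\succeq cu-Cu^2$ for some $c>0$ and some $C$. Then $f\in\mathcal S$.*

*Proof.* Write $f=s+uh$, where $s\in\mathcal S$ and $h=c-Cu$. For every density expression $a$,

$$f=s\,(1-au)+u\,(h+as).$$

At each point of $\mathcal X$, some real value of $a$ makes both parentheses positive. At $p$, take $a=0$. Elsewhere, take $a$ slightly below $1/u$, which works because $h+s/u=f/u>0$.

The two conditions are open and convex in $a$. A partition of unity therefore gives a continuous function $a$ satisfying both on all of $\mathcal X$. By uniform approximation, we may take $a\in\mathcal A^\emptyset$. Lemma 2.1(a) and (b) now give $f\in\mathcal S$. ∎

Call $f$ *negligible* if, for every $\varepsilon>0$, there is $C$ with $\pm f\preceq\varepsilon u+Cu^2$. Negligible expressions form a vector space, and they are $o(u)$ as $W\to p$. Lemma 2.1(c) gives the following rule.

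(†) *If $\int g^2\preceq u$ and $\int h^2$ is negligible, then $\int wgh$ is negligible.*

Write $\bar d=\int d=t(K_2,U)$.

**Lemma 6.2.** *Let $F$ be a nonempty triangle-free graph without isolated vertices. If $F$ is neither complete bipartite nor two disjoint edges, then $t(F,U)$ is negligible.*

*Proof.* A nonempty triangle-free graph in which every vertex is adjacent to an end of every edge is complete bipartite. So $F$ has an edge $yz$ and a vertex $x$ adjacent to neither end. Let $y$ and $z$ have $a$ and $b$ other neighbors, where $a\le b$.

Suppose first that $b=0$. Then $t(F,U)=\bar d\cdot t(F',U)$, where $F'$ is not complete. Lemma 3.1(b) and Lemma 2.1(a) give $\bar d^2\preceq u$ and $t(F',U)^2\preceq u^2$. Now apply (†).

Otherwise, root every vertex except $x,y,z$. Write $t(F,U)=\int wgh$, where $g$ integrates over $x$ and $h$ integrates over $y,z$. Since $\int g^2=m_{\deg x}\preceq u$, it suffices to show that $\int h^2$ is negligible. The vertices $y$ and $z$ have no common neighbor, so

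$$\int h^2=\int U(y,z)\,U(y',z')\,\rho(y,y')^a\rho(z,z')^b .$$

If $a=0$, this equals $\iint\rho(z,z')^b\,d(z)d(z')$. Rule (†) applies because $m_{2b}\preceq u$ and $m_1^2\preceq u^2$.

If $a\ge1$, define, for $j\ge1$,

$$G_j(y,z)=\int\rho(y,s)^j\,U(s,z)\,ds,\qquad L_j(y,z)=\int\rho(y,s)^j\rho(s,z)\,ds .$$

Then $\int h^2=\iint G_a(y,z)G_b(z,y)\preceq\frac12\iint(G_a^2+G_b^2)$, and $\iint G_j^2=\iint\rho^jL_j$. Lagrange's identity gives

$$m_{2j}m_2-\iint L_j^2=\tfrac12\int\bigl(\rho(y,s)^j\rho(s',z)-\rho(y,s')^j\rho(s,z)\bigr)^2\in\mathcal S .$$

Hence $\iint L_j^2\preceq u^2$. By (†), each $\iint G_j^2$ is negligible, and so is $\int h^2$. ∎

We need one further observation. If a polynomial $\Psi$ is positive on $[-p,1-p]$, then

$$\int d^2\,\Psi(d)\in\mathcal S. \tag{7}$$

Indeed, by Bernstein's theorem, $\Psi(d)$ is a non-negative combination of products $(p+d)^i(1-p-d)^j$. Each product is obtained by adding $i$ roots adjacent to the original root and $j$ roots non-adjacent to it.

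**Theorem 6.3.** *Let $f$ be stable. Suppose that every graph in its centered expansion is triangle-free, and that none is $K_{r,s}$ with $r\ge2$ and $s\ge3$. Then $f$ has a certificate.*

*Proof.* By Lemma 6.2, there are constants $a,b,a'$ and a polynomial $\Psi$ such that

$$f=a\bar d+b\bar d^2+\int d^2\Psi(d)+a'm_2+(\text{a negligible expression}).$$

Suppose that $f\ge cu$ with $c>0$. We test this on three perturbations of $p$.

- Constant kernels $U\to0$ give $a=0$ and $b+\Psi(0)\ge c$.
- Let $\xi$ be a $\pm1$-valued function of mean zero. The kernels $\tau\,\xi(x)\xi(y)$ with $\tau\to0$ give $a'\ge c$.
- Fix a nonzero $\tau\in[-p,1-p]$. Let $U=\tau$ between a set of measure $\delta$ and its complement, and $U=0$ elsewhere. As $\delta\to0$, we have $u=\tau^2\delta+o(\delta)$ and $f=\tau^2\Psi(\tau)\delta+o(\delta)$. Thus $\Psi\ge c$ on $[-p,1-p]$.

Put $\beta=\max(-b,0)$ and $\Theta(t)=(1-t^2)^J$. Since $\Psi(0)-\beta\ge c$, we can choose $\varepsilon>0$ small and $J$ large so that

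$$\Psi-\beta(1+\varepsilon)\Theta^2>c/2\quad\text{on }[-p,1-p].$$

Write $\bar d=d_1+d_2$, where $d_1=\int d\,\Theta(d)$. Lemma 2.1(c) gives $d_1^2\preceq\int d^2\Theta(d)^2$. The expression $d_2$ is a combination of stars with at least three edges, so $d_2^2\preceq C_1u^2$ by Lemma 3.1(b) and Lemma 2.1(a). Therefore

$$\bar d^2\preceq(1+\varepsilon)\int d^2\Theta(d)^2+C_2u^2 .$$

With (7), this gives $b\bar d^2+\int d^2\Psi(d)\succeq\frac c2m_1-\beta C_2u^2$. Absorbing the negligible expression, we obtain $f\succeq\frac c4u-Cu^2$. Lemma 6.1 completes the proof. ∎

The same lemmas show that, for two classical families of problems, uniqueness of the optimum already guarantees a certificate.

**Corollary 6.4.** *Let $H$ be a graph with $m$ edges that contains a four-cycle.*

(a) *If $H$ is triangle-free and $1/2$ is the only minimizer of $t(H,W)+t(H,1-W)$, then*

$$t(H,W)+t(H,1-W)-2^{1-m}\in\mathcal S .$$

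(b) *Suppose that $H$ is bipartite and $K_{3,3}$-free, and that $t(H,W)>p^m$ for every graphon $W\neq p$ of edge density $p$. Then, for all sufficiently large $\lambda$,*

$$t(H,W)-p^m-mp^{m-1}\bar d+\lambda\bar d^2\in\mathcal S .$$

*Proof.* In (a), take $p=1/2$. The centered expansion is a positive combination of the nonempty subgraphs of $H$ with an even number of edges. Two disjoint edges give a square, and $K_{r,s}$ with $r$ even gives the integral of an $r$-th power. These terms lie in $\mathcal S$ and include $m_1$ and $m_2$. All other terms are negligible by Lemma 6.2, so Lemma 6.1 applies.

In (b), let $f$ be the displayed expression with $\lambda=0$. Its stars contribute

$$p^m\sum_{v\in V(H)}\int\Bigl((1+d/p)^{\deg v}-1-(\deg v)\,d/p\Bigr)=\int d^2\Psi(d),$$

where $\Psi>0$ on $[-p,1-p]$. The graphs $K_{2,j}$ and two disjoint edges contribute members of $\mathcal S$, including a positive multiple of $m_2$. By (7) and Lemma 6.2, we have $f\succeq cu-Cu^2$ for some $c,C>0$.

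Thus $f>0$ where $0<u<c/C$. On the compact set where $u\ge c/C$, the hypothesis gives $f>0$ whenever $\bar d=0$. Hence $f+\lambda\bar d^2>0$ away from $p$ for large $\lambda$, and Lemma 6.1 applies. ∎

Part (b) certifies Sidorenko's bound at edge density $p$, since both correction terms vanish at that density. Its structural hypotheses hold for $K_{5,5}$ minus a Hamilton cycle. For that graph, Sidorenko's inequality has no single certificate valid at all densities [1].

## 7 Open Questions

The results leave three natural questions unanswered.

**How small can a stable inequality without a certificate be?** Our proof does not exhibit one. It does not even compute the multipliers $N,N'$ of Proposition 3.5(b). An example of low degree would show whether the obstruction can affect computations of practical size.

**Does undecidability persist in bounded degree?** The degree of $\varphi_{N,N'}$ grows with the machine. We do not know whether Theorem 3.3 holds for polynomials of some fixed degree.

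**Can the obstruction occur for commonness?** Corollary 6.4(a) rules this out for triangle-free graphs with a four-cycle and a unique optimum. Graphs with triangles, and graphs without four-cycles, require a different local analysis.

## 8 Related Work

**Undecidable density inequalities.** Hatami and Norin [10] proved that linear inequalities in homomorphism densities are undecidable. Later results treat weighted graphs [2], hypergraph Turán densities [16], and bag query containment [29]. With an additive gap the problem is decidable, and strict inequalities have certificates [19]. Theorem 3.3 concerns the intermediate gap $u$, which vanishes at one prescribed graphon. To our knowledge, undecidability was not previously known under this promise, or for subgraphs of the graphs $K_{2,j}$.

**Existence of certificates.** Blekherman, Raymond, Singh, and Thomas [1] gave explicit valid inequalities without certificates. Pikhurko, Sliačan, and Tyros [22] derive strong forms of stability from certificates for blow-up constructions, and [3] gives exact certificates for several optima with quasirandom parts. Our question runs from stability to certificates, as in Nie's theorem [20]. The argument of Lemma 6.1 adapts the basic lemma of Kuhlmann, Marshall, and Schwartz [14].

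**Local analysis at the random graph.** Centered expansions and Cauchy–Schwarz estimates for their terms underlie the local results of Lovász [17], Fox and Wei [8], and Csóka, Hubai, and Lovász [7]. Lemmas 3.1 and 6.2 express estimates of that kind as certificates. The special role of complete bipartite graphs already appears in [17].

**Games and positive matrices.** Theorem 4.1 was proved in order to refute the Aldous–Lyons conjecture [4, 5]. The passage from games to the numbers $\operatorname{tr}(P_iP_j)$ in Lemma 4.3 follows Laurent and Piovesan [15] and Sikora and Varvitsiotis [27]. Our contribution is to encode these numbers in one distribution of inner products and to recover them through Lemma 5.2. Corollary 3.4(e) contrasts with Schoenberg's theorem [26]: if weights of both signs are allowed, the condition simply says that all coefficients of $\varphi$ are non-negative.

## 9 Conclusion

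At the random graph, uniqueness and stability of the optimum do not guarantee a flag-algebra certificate. Nor do they guarantee a proof in any fixed sound, recursively enumerable system. The failure occurs on open sets of inequalities that involve only the distribution of centered codegrees. Among inequalities with triangle-free centered expansions, excluding the complete bipartite graphs that contain $K_{2,3}$ is enough to make every stable inequality certifiable.
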